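\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Definition}[Lemma]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Performance of schedules with few interruptions\\ in wireless ad hoc networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A set of demands in a wireless network may be feasible only if the links are switched on and off many times in each frame. We ask by what factor the frame must be lengthened if each link may transmit in only one interval, or in at most $k$ intervals. If the conflict graph has induced star number at most $\sigma$, list scheduling gives the factor $\sigma$. We show that if each link may be left unserved with probability $\eps$, the worst-case factor lies between $(1-\eps)\sigma/2$ and $(1+\eps)(\sigma+1)/2$. The lower bound holds for every $k$. The upper bound holds for every $\sigma$ when $k\ge k_0(\eps)$, and for $k=1$ when $\sigma\ge\sigma_0(\eps)$. It follows that if the frame is not lengthened, the fraction of the value of a feasible set of requests that can always be admitted without interruptions is $(2+o(1))/\sigma$ as $\sigma\to\infty$. We also show that for every fixed $k$, demands admitted by the mixed condition need a frame longer by a worst-case factor of exactly $2$. When every link must be served with certainty, we show only that the factor for general demands lies between $\sigma/2$ and $\sigma$.
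\end{abstract}

\section{Introduction}

In a wireless network, nearby links cannot transmit at the same time. A common way to guarantee bandwidth is to divide time into frames and to reserve a part of every frame for each link, so that interfering links get disjoint parts. Admission control decides whether such a reservation exists. In the conflict graph model this is a fractional coloring problem. Ganesan \cite{Ganesan} determined how far several local admission tests can be from optimal. In particular, he showed that the row constraints lose exactly a factor equal to the induced star number of the conflict graph.

In this model the time reserved for a link may be split into any number of intervals, and both the optimal schedule and the schedules constructed in \cite{Ganesan} use this freedom. A radio, however, pays for every transmission with a preamble and a guard time, and some bursts cannot be split at all. It is therefore natural to ask how much of the capacity of a network depends on the freedom to interrupt. We find that the answer is again governed by the induced star number, but with a coefficient of one half. In the worst case only two links in a neighborhood can be kept active together for long, although the optimal schedule keeps many more active.

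Section~\ref{sec:model} formulates the problem and Section~\ref{sec:prior} summarizes the results. Section~\ref{sec:local} revisits the row, degree and mixed conditions. Section~\ref{sec:lower} gives the lower bound and Section~\ref{sec:upper} the nearly matching upper bound. Section~\ref{sec:value} applies both to admission within a fixed frame.

\subsection{Model and problem formulation}\label{sec:model}

Let $G$ be a finite conflict graph whose vertex set $L$ is the set of links, and let $\tau(v)>0$ be the demand of link $v$. A \emph{schedule} of duration $T$ assigns to each link $v$ a set $S_v\subseteq[0,T)$ of length $|S_v|\le\tau(v)$, so that adjacent links get disjoint sets. Each $S_v$ is a finite union of intervals of the form $[a,b)$. The link is \emph{active} during $S_v$, and it is \emph{served} if $|S_v|=\tau(v)$. Let $T^*(\tau)$ be the least duration of a schedule that serves every link. This is the fractional chromatic number of the weighted graph.

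\begin{Definition}
A \emph{$k$-schedule} is a schedule in which each $S_v$ is a union of at most $k$ intervals. A random schedule has \emph{outage} $\eps$ if each link is served with probability at least $1-\eps$. Let $T_k^\eps(\tau)$ be the infimum of all $T$ for which there is a random $k$-schedule of duration $T$ with outage $\eps$, and let $T_k(\tau):=T_k^0(\tau)$.
\end{Definition}

If the schedule is drawn afresh in each frame, outage $\eps$ means that every link is fully served in at least a fraction $1-\eps$ of the frames in the long run. The quantity $T_1(\tau)$ is the nonpreemptive makespan, also called the interval chromatic number.

\medskip\noindent\textbf{Notation.} We write $\Gamma(v)$ for the set of neighbors of $v$, and put $\Gamma[v]:=\Gamma(v)\cup\{v\}$, $d(v):=|\Gamma(v)|$ and $\tau(W):=\sum_{v\in W}\tau(v)$. The independence number is $\alpha(G)$, and the induced star number is $\sigma(G):=\max_v\alpha(G[\Gamma(v)])$. Throughout, $\sigma$ is a positive integer. If $\sigma(G)\le\sigma$, then at most $\sigma$ links of $\Gamma[v]$ are active at any time. Hence, as in \cite{Ganesan},
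\begin{equation}\label{eq:row}
\tau(\Gamma[v])\le\sigma\,T^*(\tau)\qquad\text{for all }v\in L.
\end{equation}
The quantity we study is
\[
\beta_k^\eps(\sigma):=\sup\left\{\frac{T_k^\eps(\tau)}{T^*(\tau)}:\ \sigma(G)\le\sigma,\ \tau\text{ a demand vector on }G\right\}.
\]

\subsection{Prior work and our contributions}\label{sec:prior}

The row, degree and mixed conditions come from \cite{GMW,HR}, and their performance with unlimited interruptions was analyzed in \cite{Ganesan}. The classical list scheduling argument \cite{GG,CGJL} and \eqref{eq:row} give $T_1(\tau)\le\sigma T^*(\tau)$. To our knowledge, no upper bound on $\beta_k^\eps(\sigma)$ with a smaller leading coefficient was known for small $\eps$, and no lower bound linear in $\sigma$ was known. An argument of Garey and Graham \cite{GG} gives the factor $(\alpha(G)+1)/2$, but $\alpha(G)$, unlike $\sigma(G)$, grows with the extent of the network. Halld\'orsson, Kortsarz and Shachnai \cite{HKS} studied nonpreemptive schedules on graphs without large induced stars, with the sum of completion times as objective. The value of preemption has been determined in other models, including unrelated machines \cite{CSV} and jobs with deadlines and boundedly many preemptions \cite{AAB}.

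Our main result is that, for $0<\eps<1$,
\[
(1-\eps)\,\frac{\sigma}{2}\ \le\ \beta_k^\eps(\sigma)\ \le\ (1+\eps)\,\frac{\sigma+1}{2}.
\]
The lower bound holds for all $k$ and $\sigma$, and also for $\eps=0$ (Theorem~\ref{thm:lower}). The upper bound holds whenever $k\ge k_0(\eps)$ or $\sigma\ge\sigma_0(\eps)$ (Theorem~\ref{thm:upper}). Neither threshold depends on the size of the network or on the ratios between demands. Thus, for small outage and sufficiently large $\sigma$, one interval per link is nearly as good in the worst case as any fixed number of intervals.

A consequence that does not involve outage is Theorem~\ref{thm:value}. Within the original frame, the fraction of the total value of the requests that can always be served without interruptions is $(2+o(1))/\sigma$. We also show that the mixed condition, unlike the two conditions it combines, relies on unboundedly many interruptions (Proposition~\ref{prop:mixed}).

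The upper bound builds on two known ideas. The first is that a suitable random independent set meets a typical neighborhood twice. This is the idea behind the fractional version of Reed's conjecture \cite[Section~21.3]{MR}. The second is that the stationary law of a loss network, or of an idealized carrier-sensing protocol, depends on the holding times only through their means \cite{BLL,BKMS,Zachary}. What we add is a random-access process that favors pairs of links taken from an optimal schedule, and that seldom calls on a link more often than its demand allows.

\section{Row, degree and mixed conditions}\label{sec:local}

For a frame of duration $T$, a link $v$ satisfies the \emph{row constraint} if $\tau(\Gamma[v])\le T$, and the \emph{degree condition} if $(d(v)+1)\tau(v)\le T$. The \emph{mixed condition} requires each link to satisfy at least one of the two. The first two conditions need no interruptions. The arguments are standard, being list scheduling \cite{GG,CGJL} and the moving knife \cite{DS}, and we include them for completeness.

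\begin{Proposition}\label{prop:list}
If all links satisfy the row constraint, or all links satisfy the degree condition, then some $1$-schedule of duration $T$ serves every link. In particular, $\beta_k^\eps(\sigma)\le\sigma$.
\end{Proposition}

\begin{proof}
For the row constraints, start waiting links one by one whenever they have no active neighbor, and let each run to completion. While $v$ waits, one of its neighbors is active. So $v$ finishes by time $\tau(\Gamma[v])$. The last assertion now follows from \eqref{eq:row}.

For the degree condition, let $t(u)$ be the latest finishing time of a neighbor of $u$ that has been scheduled so far, or $0$ if there is none. Repeatedly take an unscheduled $u$ that minimizes $t(u)+\tau(u)$, and start it at time $t(u)$. For each unscheduled neighbor $v$ of $u$, this raises $t(v)$ by at most $\tau(v)$. So $v$ finishes by time $(d(v)+1)\tau(v)$.
\end{proof}

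\begin{Proposition}\label{prop:mixed}
For every $k\ge1$, the supremum of $T_k(\tau)$, over all conflict graphs and demands that satisfy the mixed condition with $T=1$, is exactly $2$.
\end{Proposition}

\begin{proof}
For the upper bound, use Proposition~\ref{prop:list} to schedule the links that satisfy the row constraint in $[0,1)$ and the others in $[1,2)$.

For the lower bound, take positive integers $r<q$ and $n$. Form a clique of $qn$ \emph{light} links, divided into $q$ blocks of size $n$. For each set of $r$ blocks, add a \emph{heavy} link adjacent to exactly the links of these blocks. Give each light link demand $1/(qn+\binom{q-1}{r-1})$ and each heavy link demand $1-r/q$. The light links satisfy the degree condition, and the heavy links satisfy the row constraint. The total light demand $A$ is less than $1$ and tends to $1$ as $n\to\infty$.

Consider a $k$-schedule that serves every link. The set $S$ of times at which a light link is active has length $A$. For $0\le i<r$, choose $t_i\in S$ with $|S\cap[0,t_i)|=iA/r$. Some heavy link is adjacent to all the light links active at these $r$ times. Each of its intervals avoids every $t_i$, and so meets $S$ in length at most $A/r$. The duration is therefore at least $A+(1-r/q)-k/r$. Now take $r$, then $q$, and then $n$ large.
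\end{proof}

\section{Networks that need many interruptions}\label{sec:lower}

We now construct networks in which the optimal schedule always has $\sigma$ active links, while a $k$-schedule gains almost nothing from having more than two.

Fix integers $\sigma,K\ge2$ and let $P:=\prod_{i=1}^{\sigma}\{1,\ldots,K^i\}$. The links are the axis-parallel lines of the box $P$. A line in direction $i$ has $K^i$ points, and its demand is $K^i/|P|$. Two lines interfere if and only if they are \emph{disjoint}. We call this the \emph{box network}.

The lines of an independent set meet pairwise, so they have distinct directions. Hence $\sigma(G)\le\alpha(G)\le\sigma$. They also have a common point, because two meeting lines that both fix a coordinate must fix it at the same value. The total demand is $\sigma$, so $T^*(\tau)\ge1$. Give each point of $P$ a slot of length $1/|P|$ in which the $\sigma$ lines through it are active. This serves every link, so $T^*(\tau)=1$.

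\begin{Theorem}\label{thm:lower}
Every $k$-schedule of duration $T$ for the box network satisfies
\begin{equation}\label{eq:box}
\sum_{v\in L}|S_v|\le 2T+\frac{2k\sigma^2}{K}.
\end{equation}
Consequently $\beta_k^\eps(\sigma)\ge(1-\eps)\sigma/2$ for all $k,\sigma\ge1$ and $0\le\eps<1$.
\end{Theorem}

\begin{proof}
At each time, call an active link \emph{extra} if it is not one of the two active links of highest direction. The service given to links while they are not extra is at most $2T$. We charge the remaining service to the pair $(a,b)$ of active links of highest direction at that time.

Fix directions $i>j$. The intervals assigned to lines of direction $j$ are pairwise disjoint, and there are at most $k|P|/K^j$ of them. The same is true for direction $i$, with the same bound. Consider the intersecting pairs formed by one interval of each kind. Their intersections are disjoint, and each intersection begins at the left endpoint of one of the intervals. So there are at most $2k|P|/K^j$ such pairs. This also bounds the number of pairs $(a,b)$ of lines in directions $i,j$ that are ever active together.

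Every link charged to $(a,b)$ passes through the point $a\cap b$ and has direction less than $j$. The total demand of these links is at most
\[
\sum_{h<j}\frac{K^h}{|P|}\le\frac{2K^{j-1}}{|P|}.
\]
So at most $4k/K$ is charged to the directions $i,j$. Summing over $i>j$ gives \eqref{eq:box}.

For a random schedule with outage $\eps$, the left side of \eqref{eq:box} has expectation at least $(1-\eps)\sigma$. Letting $K\to\infty$ proves the second assertion for $\sigma\ge2$. For $\sigma=1$ a single link suffices.
\end{proof}

\noindent\emph{Remark.} In the list schedule of Proposition~\ref{prop:list}, the links that are at some time the only active link form a clique. Hence its duration $T$ satisfies $2T\le\tau(L)+T^*(\tau)\le(\alpha(G)+1)T^*(\tau)$. This is the argument of \cite{GG}, and Theorem~\ref{thm:lower} shows that the resulting ratio is within $1/2$ of best possible. The argument does not give a bound in terms of $\sigma(G)$, because two links that are at different times the only active neighbor of $v$ need not interfere.

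\section{A scheduling mechanism based on pairs}\label{sec:upper}

\begin{Theorem}\label{thm:upper}
For every $0<\eps<1$ there are integers $k_0(\eps)$ and $\sigma_0(\eps)$ with the following property. Let $\sigma(G)\le\sigma$ and $k\ge1$, and suppose that $k\ge k_0(\eps)$ or $\sigma\ge\sigma_0(\eps)$. Then every demand vector $\tau$ has a random $k$-schedule with outage $\eps$ and duration
\[
(1+\eps)\,\frac{\sigma+1}{2}\,T^*(\tau).
\]
\end{Theorem}

List scheduling keeps one neighbor of each waiting link active. Our mechanism aims to keep two active, so that the demand in \eqref{eq:row} is used up twice as fast. Two transmissions can be kept together if they have the same length. They can also be kept together if one is so much shorter that a succession of short ones can accompany the long one. We round the demands so that many pairs are of one of these two kinds.

Fix $0<\eta\le1/100$ and an integer $M\ge1$, and put
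\begin{equation}\label{eq:par}
\Lambda:=\frac{8M}{\eta^4},\qquad \lambda:=\frac{\Lambda}{\eta^2},\qquad R:=\frac{\lambda}{\eta},\qquad w:=\frac{\eta}{\lambda\Lambda^2},\qquad \delta:=\eta w.
\end{equation}
Until the proof of Theorem~\ref{thm:upper} at the end of this section, we assume the following.
\begin{enumerate}
\item[(A1)] $\sigma(G)\le\sigma$, $M\le\sigma$ and $T^*(\tau)\le1/\sigma$.
\item[(A2)] Each demand consists of $n(v)$ \emph{pieces} of length $p(v)$. That is, $\tau(v)=n(v)p(v)$, where $n(v)$ is a positive integer. Moreover $\sigma n(v)\ge1/\delta$.
\item[(A3)] The links are partitioned into $M$ classes, some possibly empty. Within a class, any two piece lengths are equal or differ by a factor of at least $R$.
\end{enumerate}
These assumptions and \eqref{eq:row} give $\tau(\Gamma[v])\le1$ and $p(v)\le\delta$ for all $v$. Put $\theta:=M/\sigma+\eta$.

\subsection{Weights on pairs of links}

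Fix a schedule $(S_v)$ of duration $1/\sigma$ that serves every link. Let $\mu(a,b):=|S_a\cap S_b|$ if $a$ and $b$ are distinct links of the same class, and let $\mu(a,b):=0$ otherwise. Define
\[
m(a,b):=\frac1\sigma\,\mu(a,b)\,\tau(\Gamma[a]\cap\Gamma[b]).
\]
The function $m$ is symmetric, and it is positive only on distinct nonadjacent links of the same class.

\begin{Lemma}\label{lem:pairs}
\emph{(i)} For all links $a,b$, we have $m(a,b)\le\tau(b)/\sigma$ and $\sum_{u}m(a,u)\le\tau(a)$.

\noindent\emph{(ii)} If $X\subseteq L$ and $\tau(X)>\theta$, then
\[
\sum_{\{a,b\}}\bigl(m(a,b)+\tau(a)\tau(b)\bigr)\ \ge\ \frac{\eta^3}{8M}=\frac1{\eta\Lambda},
\]
where the sum is over unordered pairs of distinct nonadjacent links of $X$.
\end{Lemma}

\begin{proof}
(i) The first bound is immediate. At most $\sigma$ links of $\Gamma[z]$ are active at a time, so
\[
\sum_u m(a,u)=\frac1\sigma\sum_{z\in\Gamma[a]}\tau(z)\sum_{u\in\Gamma[z]}\mu(a,u)\le\tau(\Gamma[a])\,\tau(a)\le\tau(a).
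\]

(ii) For $Y\subseteq L$, let $\nu_i(t)$ be the number of links of $Y$ in class $i$ that are active at time $t$. Summing over ordered pairs and using the Cauchy--Schwarz inequality,
\[
\sum_{a,b\in Y}\mu(a,b)=\sum_{i=1}^M\int_0^{1/\sigma}\nu_i(t)^2\,dt-\tau(Y)\ge\frac\sigma M\,\tau(Y)^2-\tau(Y).
\]
Apply this to $Y=X\cap\Gamma[z]$ for each $z\in X$. With $y_z:=\tau(X\cap\Gamma[z])$, we get
\begin{equation}\label{eq:jensen}
\sum_{a,b\in X}m(a,b)\ge\frac1M\sum_{z\in X}\tau(z)\,y_z\Bigl(y_z-\frac M\sigma\Bigr).
\end{equation}
We may assume that $\sum_{\{a,b\}}\tau(a)\tau(b)<\eta^2/4$, since otherwise we are done. This says that $\sum_{z\in X}\tau(z)(\tau(X)-y_z)<\eta^2/2$. As $\tau(X)>\eta$, the $\tau$-weighted mean of $y_z$ over $X$ is at least $\tau(X)-\eta/2\ge M/\sigma+\eta/2$. By convexity, the right side of \eqref{eq:jensen} is at least $\eta(\eta/2)^2/M$. Dividing by two gives the assertion.
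\end{proof}

\subsection{A distribution on independent sets}

Fix $U\subseteq L$, which will be the set of links still waiting for service. We define three kinds of \emph{tokens}.
\begin{itemize}
\item For each $a\in U$ there is a \emph{host} $h_a$, which occupies the link $a$.
\item For $a,b\in U$ with $m(a,b)>0$ and $p(a)>p(b)$ there is a \emph{guest} $g_{ab}$, which occupies only $b$. By (A3), $p(b)\le p(a)/R$.
\item For each pair $\{a,b\}\subseteq U$ with $m(a,b)>0$ and $p(a)=p(b)$ there is a \emph{double} $d_{ab}$, which occupies both $a$ and $b$.
\end{itemize}
The length $p(e)$ of a token $e$ is the piece length of a link it occupies. The \emph{family} $F_a$ consists of $h_a$ and all the guests $g_{ab}$. Each double forms a family by itself.

A \emph{state} is a set $s$ of tokens such that no link is occupied twice, the set $I(s)$ of occupied links is independent, and $s$ has at most one guest from each family. Every subset of a state is a state. The weight of $s$ is a product with one factor for each family $F$:
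\[
\begin{array}{c|ccccc}
s\cap F&\emptyset&\{h_a\}&\{g_{ab}\}&\{h_a,g_{ab}\}&\{d_{ab}\}\\ \hline
\text{factor}&1&\lambda\tau(a)&\Lambda m(a,b)&\lambda\Lambda m(a,b)&\lambda\Lambda m(a,b)
\end{array}
\]
We call either of the last two configurations a \emph{couple} on $\{a,b\}$, and we call a guest without its host an \emph{orphan}. Let $\pi$ be the probability distribution on states that is proportional to the weight. Write $s+e$ for $s\cup\{e\}$ when $e\notin s$. Adding $h_a$ multiplies the weight by $\lambda\tau(a)$ or by $\lambda$. Since $\tau(a)\le1$,
\begin{equation}\label{eq:host}
\pi(s+h_a)\ge\lambda\tau(a)\,\pi(s)\qquad\text{whenever $s+h_a$ is a state.}
\end{equation}

Define
\[
r(a):=\frac{\pi(a\in I)}{\tau(a)},\qquad c_v(s):=|I(s)\cap\Gamma[v]|,\qquad m_v(a):=\sum_{b\in\Gamma[v]}m(a,b).
\]
Lemma~\ref{lem:pairs}(i) gives $\sum_a m_v(a)\le1$. The next lemma says, up to error terms, that a waiting link either usually has two occupied neighbors or is itself occupied at a high rate.

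\begin{Lemma}\label{lem:cover}
For every $v\in U$,
\[
\E_\pi(2-c_v)^+\le(\theta+3\eta)\,r(v)+2\eta+\eta\sum_a m_v(a)\,r(a).
\]
\end{Lemma}

\begin{proof}
Let $\Omega_j$ be the set of states with $c_v=j$. The left side is $2\pi(\Omega_0)+\pi(\Omega_1)$. The host $h_v$ can be added to every state of $\Omega_0$, so \eqref{eq:host} gives
\begin{equation}\label{eq:zero}
\lambda\,\pi(\Omega_0)\le r(v).
\end{equation}
For any state $s$, put $Q(s):=\sum_{a\in I(s)}m_v(a)/\tau(a)$. Then $\E_\pi Q=\sum_a m_v(a)r(a)$. For $s\in\Omega_0$, put
\[
X(s):=\{a\in U\cap\Gamma[v]:\ \Gamma[a]\cap I(s)=\emptyset,\ F_a\cap s=\emptyset\}.
\]

Define $\varphi:\Omega_1\to\Omega_0$ as follows. Given $t\in\Omega_1$, let $y$ be its occupied link in $\Gamma[v]$. If $t$ contains a couple on $\{y,b\}$ for some $b$, delete the couple and insert $h_b$. Otherwise delete the token that occupies $y$. In both cases $I(\varphi(t))=I(t)\setminus\{y\}$.

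Every preimage $t$ of a state $s$ arises in one of three ways.
\begin{itemize}
\item A host $h_y$ with $y\in X(s)$ is added. Then $\pi(t)/\pi(s)=\lambda\tau(y)$.
\item An orphan $g_{ay}$ with $y\in\Gamma[v]$ is added. Then $\pi(t)/\pi(s)=\Lambda m(a,y)$.
\item A host $h_b\in s$ is replaced by the couple on $\{y,b\}$, with $y\in\Gamma[v]$. Then $\pi(t)/\pi(s)\le\Lambda m(y,b)/\tau(b)$ by \eqref{eq:host}.
\end{itemize}
Summing gives $\pi(\varphi^{-1}(s))\le\pi(s)\bigl(\lambda\tau(X(s))+\Lambda+\Lambda Q(s)\bigr)$. Since $\Lambda=\eta^2\lambda$,
\begin{equation}\label{eq:pre}
\pi(\varphi^{-1}(s))\le\lambda\,\pi(s)\bigl(\tau(X(s))+2\eta\bigr)\qquad\text{if }Q(s)\le1/\eta.
\end{equation}
We now bound the contributions to $\pi(\Omega_1)$ from three kinds of states $s\in\Omega_0$.

\emph{Case 1: $Q(s)>1/\eta$.} Every preimage $t$ has $Q(t)\ge Q(s)$. By Markov's inequality, these states contribute at most $\eta\,\E_\pi Q$.

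\emph{Case 2: $Q(s)\le1/\eta$ and $\tau(X(s))\le\theta$.} By \eqref{eq:zero} and \eqref{eq:pre}, these states contribute at most $(\theta+2\eta)r(v)$.

\emph{Case 3: $Q(s)\le1/\eta$ and $\tau(X(s))>\theta$.} For distinct nonadjacent $a,b\in X(s)$, we can add both $h_a$ and $h_b$ to $s$. If $m(a,b)>0$, we can instead add the couple on $\{a,b\}$. By Lemma~\ref{lem:pairs}(ii), the resulting states have total probability
\[
\pi(s)\sum_{\{a,b\}}\bigl(\lambda^2\tau(a)\tau(b)+\lambda\Lambda m(a,b)\bigr)\ge\frac{\lambda\,\pi(s)}{\eta}.
\]
Each of them determines $s$, by deleting the tokens that occupy links of $\Gamma[v]$. Hence the sum of $\lambda\pi(s)$ over the states of this case is at most $\eta$. Since $\tau(X(s))+2\eta\le2$, these states contribute at most $2\eta$ by \eqref{eq:pre}.

Adding the three contributions and $2\pi(\Omega_0)\le\eta\,r(v)$ proves the lemma.
\end{proof}

\subsection{A random-access process}

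We must realize $\pi$ in time without cutting any piece short. For this we use the following case of the insensitivity theorem \cite[Theorem~2 and Example~2]{Zachary}.

\begin{quote}
Let $\pi$ be a positive distribution on a family of subsets of a finite set, closed under taking subsets, and let $p(e)>0$ for each element $e$. Consider the following process. In state $s$, each $e\notin s$ for which $s+e$ is a state is \emph{born} at rate
\[
\frac{\pi(s+e)}{\pi(s)\,p(e)},
\]
and it is removed exactly $p(e)$ time units later. Suppose the initial state has law $\pi$, and that given this state, the residual lives of its elements $e$ are independent and uniform on $(0,p(e)]$. Then the state has law $\pi$ at every time.
\end{quote}

In the terms of \cite{Zachary}, each token is a class with constant workload $1$ and service rate $1/p(e)$, and the birth rates are chosen to satisfy detailed balance.

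Run this process on our states for time $w$. Let $N(v)$ be the number of births in $(0,w]$ of tokens that occupy $v$. Link $v$ has only $n(v)$ pieces to send, so we need to know that these births seldom come in large bursts. The families were introduced for this purpose.

\begin{Lemma}\label{lem:births}
For every link $v$,
\[
\E N(v)=n(v)\,w\,r(v)\qquad\text{and}\qquad\E\bigl[N(v)(N(v)-1)\bigr]\le24\eta\,n(v)\,\E N(v).
\]
\end{Lemma}

\begin{proof}
We may assume that $v\in U$. Let $s$ be a state and $e\in s$. By stationarity, the expected number of births of $e$ that lead to the state $s$ is $w\pi(s)/p(e)$. Summing over $s$ and over the tokens $e$ that occupy $v$ gives the first assertion.

Next we start the process from a fixed state $s$, with arbitrary residual lives, and bound the expected number of births on $v$ within time $w$. Let $\chi_a=\chi_a(s)$ be $1$ if $s\cap F_a\ne\emptyset$ and $0$ otherwise. Let $H_a$ be the expected number of births of $h_a$, which is finite because all rates are bounded.

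We first bound the expected time during which $F_a$ has an orphan. The guest $g_{ab}$ is born as an orphan at rate at most $\Lambda m(a,b)/p(b)$, and it lives for time $p(b)$. Such guests account for expected time at most $w\Lambda\tau(a)$. Any other orphan is present as an orphan at the start, or is left by a departure of $h_a$. The expected number of these is at most $\chi_a+H_a$, and each lasts at most $p(a)/R$.

The host $h_a$ is born at rate at most $\lambda n(a)$ when no token of $F_a$ is present, and at rate at most $\lambda/p(a)$ when $F_a$ has an orphan. Therefore
\[
H_a\le\lambda n(a)w+\frac{\lambda}{p(a)}\Bigl(w\Lambda\tau(a)+(\chi_a+H_a)\frac{p(a)}R\Bigr)\le\frac{2\eta\,n(a)}\Lambda+\eta(\chi_a+H_a),
\]
and so
\begin{equation}\label{eq:H}
H_a\le\frac{4\eta\,n(a)}{\Lambda}+2\eta\chi_a.
\end{equation}

There are three sources of births on $v$.
\begin{itemize}
\item The host $h_v$ contributes $H_v\le6\eta\,n(v)$.
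\item Doubles and orphans that occupy $v$ are born at total rate at most $\sum_a\lambda\Lambda m(a,v)/p(v)\le\lambda\Lambda n(v)$. They contribute at most $\eta\,n(v)$.
\item While $h_a$ is present, $g_{av}$ is born at rate at most $\Lambda m(a,v)/(\tau(a)p(v))$. The expected time for which $h_a$ is present is at most $p(a)(\chi_a+H_a)$. By \eqref{eq:H}, these guests contribute at most
\[
\sum_a\frac{m(a,v)}{p(v)}\Bigl(4\eta+\frac{2\Lambda\chi_a}{n(a)}\Bigr).
\]
\end{itemize}
Using Lemma~\ref{lem:pairs}(i), the expected number of births on $v$ is thus at most
\[
f(s):=n(v)\Bigl(11\eta+2\Lambda\sum_{a\in U}\frac{\chi_a(s)\,m(a,v)}{n(a)\,\tau(v)}\Bigr).
\]

Fix a token $e$ that occupies $v$, and average $f(s)$ under $\pi$ conditioned on $e\in s$. If $e\notin F_a$, deleting the tokens of $F_a$ from $s$ leaves a state that contains $e$. So the conditional probability that $\chi_a=1$ is at most the sum of the factors of the nonempty configurations of $F_a$. This sum is at most $(\lambda+\Lambda+\lambda\Lambda)\tau(a)\le3\lambda\Lambda\tau(a)$. Since $\tau(a)/n(a)\le\delta$, these $a$ together contribute at most $3\lambda\Lambda\delta$ to the mean of the sum in $f$. At most one $a$ has $e\in F_a$, and it contributes at most $1/(\sigma n(a))\le\delta$, by Lemma~\ref{lem:pairs}(i) and (A2). Hence
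\[
\E_\pi[f\mid e\in s]\le n(v)\,(11\eta+8\lambda\Lambda^2\delta)=n(v)\,(11\eta+8\eta^2)\le12\eta\,n(v).
\]

Finally, count each pair of births on $v$ at the earlier of the two. The strong Markov property, applied to the state together with its residual lives, gives
\[
\E\binom{N(v)}2\le\sum_{e\text{ occupies }v}\ \sum_{s\ni e}\frac{w\,\pi(s)}{p(v)}\,f(s)\le12\eta\,n(v)\,\E N(v).\qedhere
\]
\end{proof}

\subsection{The schedule}

\begin{Proposition}\label{prop:main}
Under \emph{(A1)--(A3)}, there is a random schedule of duration at most
\[
\frac12\Bigl(1+\frac M\sigma\Bigr)+\eta^{1/4}
\]
in which each link $v$ uses at most $n(v)$ intervals and is served with probability at least $1-17\eta^{1/4}$.
\end{Proposition}

\begin{proof}
Put $\theta':=\theta+3\eta=M/\sigma+4\eta\le1.04$. Let $J$ be the least integer with
\[
2J(w-\delta)\ge1+\theta'+\eta^{1/4}.
\]
Then $Jw\le2$. The schedule has $J$ rounds, each of length $w+\delta$. Its duration is
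\[
J(w+\delta)\le\tfrac12(1+\theta'+\eta^{1/4})+w+4\eta\le\tfrac12(1+M/\sigma)+\eta^{1/4}.
\]

In round $j$, let $U_j$ be the set of links that have sent fewer than $n(v)$ pieces. Run a fresh copy of the stationary process for $U=U_j$ during the first $w$ time units of the round. Whenever a token is born, each link it occupies sends one piece during the life of the token, unless that link has no pieces left. Tokens present at the start of the round send nothing. All pieces end within the round. Two pieces on equal or adjacent links cannot overlap, since their tokens would be in one state at the birth of the later token. So this is a schedule, and $v$ uses at most $n(v)$ intervals.

Let $N_j(u)$ be the number of births on $u$ in round $j$. Put $x_j(u):=N_j(u)/n(u)$ and $\xi(u):=\sum_jx_j(u)$. Link $u$ is served exactly when $\xi(u)\ge1$. Let $\E_j$ denote expectation conditional on the rounds before $j$.

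We first bound the excess $D(u):=(\xi(u)-1)^+$. If $u$ finishes in round $j$, then $n(u)D(u)\le N_j(u)-1$. So $D(u)^2\le\sum_jN_j(u)(N_j(u)-1)/n(u)^2$, and Lemma~\ref{lem:births} gives
\[
(\E D(u))^2\le24\eta\,\E\xi(u)\le24\eta\,(1+\E D(u)).
\]
Since $\eta\le1/100$, it follows that
\begin{equation}\label{eq:excess}
\E D(u)\le7\sqrt\eta\qquad\text{and}\qquad\E\xi(u)\le2.
\end{equation}

Now fix $v$. If $v\in U_j$, let $Z_j:=\int_0^w(2-c_v)^+\,dt$, where $c_v$ is evaluated along the process of round $j$. Otherwise let $Z_j:=0$. Lemmas~\ref{lem:cover} and~\ref{lem:births} give
\begin{equation}\label{eq:Z}
\E_jZ_j\le\theta'\,\E_jx_j(v)+2\eta w+\eta\sum_am_v(a)\,\E_jx_j(a).
\end{equation}
Every token present after time $\delta$ of a round was born in that round. So if $v\in U_j$, then
\[
\sum_{u\in\Gamma[v]}\tau(u)x_j(u)=\sum_{u\in\Gamma[v]}p(u)N_j(u)\ge\int_\delta^wc_v\,dt\ge2(w-\delta)-Z_j.
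\]

Suppose that $v$ is not served. Then $v\in U_j$ for all $j$. Summing the last inequality over $j$ and using $\tau(\Gamma[v])\le1$, we get
\[
1+\theta'+\eta^{1/4}\le1+\sum_{u\in\Gamma[v]}\tau(u)D(u)+\sum_jZ_j.
\]
Also $\sum_jx_j(v)<1$. Together with \eqref{eq:Z}, this shows that $Y\ge\eta^{1/4}$, where $Y$ is the nonnegative random variable
\begin{align*}
Y:={}&\sum_{u\in\Gamma[v]}\tau(u)D(u)+\Bigl|\sum_j(Z_j-\E_jZ_j)\Bigr|+\theta'\Bigl|\sum_j\bigl(x_j(v)-\E_jx_j(v)\bigr)\Bigr|\\
&+2\eta wJ+\eta\sum_am_v(a)\sum_j\E_jx_j(a).
\end{align*}

It remains to bound $\E Y$. By \eqref{eq:excess}, the first term has mean at most $7\sqrt\eta$, and the last two terms together have mean at most $6\eta\le\sqrt\eta$. The other two terms involve sums of martingale differences. Since $0\le Z_j\le2w$, the second term has mean at most $\sqrt{4w^2J}\le\sqrt{8w}\le\sqrt\eta$.

For the third term, Lemma~\ref{lem:births} gives $\E_jx_j(v)^2\le(24\eta+1/n(v))\,\E_jx_j(v)$. By (A2) and \eqref{eq:par},
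\[
\frac{\theta'}{\sqrt{n(v)}}\le\frac{M}{\sqrt{\sigma n(v)}}+4\eta\le M\sqrt\delta+4\eta\le5\eta.
\]
With \eqref{eq:excess}, the third term therefore has mean at most
\[
\theta'\sqrt{48\eta+2/n(v)}\le\sqrt{48(1.04)^2\eta+50\eta^2}\le8\sqrt\eta.
\]
Thus $\E Y\le17\sqrt\eta$. By Markov's inequality, $v$ is unserved with probability at most $17\eta^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\eta:=(\eps/20)^4$, and scale time so that $T^*(\tau)=1/((1+\eta)\sigma)$. In each of the two cases we round $\tau$ up to a vector $\tau'\le(1+\eta)\tau$, so that $T^*(\tau')\le1/\sigma$. We then apply Proposition~\ref{prop:main} to $\tau'$ and shorten intervals to remove any service beyond $\tau$. The outage is at most $17\eps/20$, and the duration is at most
\begin{equation}\label{eq:final}
(1+\eta)\Bigl(\frac{\sigma+M}2+\frac{\eps\sigma}{20}\Bigr)T^*(\tau).
\end{equation}

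\emph{Boundedly many intervals.} Take $M=1$, and define $R$ and $\delta$ by \eqref{eq:par}. Let $p(v)$ be the largest integer power of $R$ that is at most $\delta\tau(v)$. Put $n(v):=\lceil\tau(v)/p(v)\rceil$ and $\tau'(v):=n(v)p(v)$. Then $\tau\le\tau'\le(1+\delta)\tau$ and
\[
1/\delta\le n(v)\le\lceil R/\delta\rceil=:k_0(\eps).
\]
So (A1)--(A3) hold for $\tau'$, for every $\sigma$. The bound \eqref{eq:final} is at most $(1+\eps)\frac{\sigma+1}2T^*(\tau)$.

\emph{One interval.} Choose $M$, depending only on $\eta$, so that $(1+\eta)^M\ge8M/\eta^7=R$. With the corresponding $\delta$, put $\sigma_0(\eps):=\lceil1/\delta\rceil$. Let $\tau'(v)=p(v)$ be $\tau(v)$ rounded up to an integer power of $1+\eta$, and let $n(v):=1$. The class of $v$ is the exponent of this power modulo $M$. If $\sigma\ge\sigma_0(\eps)$, then $M/\sigma\le M\delta\le\eta$, and (A1)--(A3) hold for $\tau'$. The bound \eqref{eq:final} is at most $(1+\eps)\frac\sigma2T^*(\tau)$.
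\end{proof}

\noindent\emph{Remark.} The links left unserved can be served afterwards, with unrestricted interruptions, in additional time $T^*(\tau)$. Every demand is then met in every frame, and each link exceeds $k$ intervals with probability at most $\eps$.

\section{Admission within a fixed frame}\label{sec:value}

Suppose now that the frame cannot be lengthened, so that some requests must be refused. Give each link a value $\rho(v)\ge0$. Let $\phi_k(\sigma)$ be the supremum of all $\phi$ with the following property: for every $G$ with $\sigma(G)\le\sigma$ and all $\tau$ and $\rho$, some $k$-schedule of duration $T^*(\tau)$ serves links of total value at least $\phi\,\rho(L)$. With unlimited interruptions this fraction would be $1$.

\begin{Theorem}\label{thm:value}
For all $k\ge1$ and $\sigma\ge2$,
\[
\frac{2-o(1)}{\sigma}\le\phi_1(\sigma)\le\phi_k(\sigma)\le\frac2\sigma,
\]
where $o(1)$ tends to $0$ as $\sigma\to\infty$.
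\end{Theorem}

\begin{proof}
For the upper bound, take the box network with $\rho=\tau$. Put $T=1$ in \eqref{eq:box} and let $K\to\infty$.

For the lower bound, fix $0<\eps<1$ and let $\sigma\ge\max\{\sigma_0(\eps),2/\eps^2\}$. Scale time so that $T^*(\tau)=1$, and call a link \emph{long} if $\tau(v)>\eps$.

Suppose first that the long links have total value at least $\eps\rho(L)$. The links active at a uniformly random time of an optimal schedule are independent, so they can all be started at time $0$ and served. Their expected value is at least $\eps^2\rho(L)\ge2\rho(L)/\sigma$.

Otherwise, take the random $1$-schedule of duration $T=(1+\eps)(\sigma+1)/2$ from Theorem~\ref{thm:upper}. Choose $t$ uniformly from $[-1,T]$, and keep the served links whose intervals lie in $[t,t+1)$. After a shift this is a $1$-schedule of duration $1$. A served link that is not long is kept with probability at least $(1-\eps)/(T+1)$. So the expected value kept is at least $(1-\eps)^3\rho(L)/(T+1)$.

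In either case some outcome attains the expectation. Letting $\sigma\to\infty$ and then $\eps\to0$ completes the proof.
\end{proof}

\section{Concluding remarks}

When a small outage is allowed, limiting each link to a sufficiently large constant number of intervals costs about half the induced star number in the worst case. For large induced star number, the same is true with a single interval. The proof of the upper bound uses an optimal schedule and samples from $\pi$, and we make no claim that it can be implemented efficiently or with local information.

Two gaps remain. Without outage, we have shown only that $\sigma/2\le\beta_k^0(\sigma)\le\sigma$. The few links missed by our mechanism may be concentrated in one neighborhood, and we do not know how to prevent this throughout an arbitrarily large network. Also, for fixed $\sigma\ge2$, our bounds leave an additive gap of $1/2$ as $k\to\infty$ and then $\eps\to0$. It would be interesting to find the exact value, and to determine it for unit disk graphs and for the primary interference model.

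\end{document}
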